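# The Least Expected Cost of Attacking a Series/Parallel System Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This report determines the complexity of the attacker's problem in a standard security model for reliability systems. The components of a series/parallel system are attacked one at a time, each at most once and with independent outcomes, until the system is disabled or can no longer be disabled. The same problem is known as sequential testing of series/parallel systems and as probabilistic and-or tree resolution. It is solvable in polynomial time for systems of depth two, and its complexity for deeper systems has been open.

We prove that comparing the least expected cost with a given number is PSPACE-complete. This holds at depth three with unit costs, and at depth five with unit costs and all success probabilities equal to 1/2. In both cases the problem stays hard under an additive gap of $N^{1-\epsilon}$, where $N$ is the number of components and $\epsilon\in(0,1)$ is fixed. Unless PSPACE = MA, optimal attack strategies do not always have polynomial-size circuits.

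We then consider the robust version, in which the data are only known to lie in intervals. With general costs, a single uncertain probability makes even the depth-two problem NP-hard.

## Contents

1. Introduction
2. Literature Survey
3. Methodology
4. Complexity of Optimal Attacks with Exact Data
5. Calculation of Attack and Defense Strategies
6. Conclusions

## 1 Introduction

The worth of a protective investment depends on the best response to it. When one part of an infrastructure is hardened, an attacker turns to the others, and he revises his plan after every success or failure. A defender who wants to compare two investments must therefore solve the attacker's problem first.

Reliability theory describes many infrastructures by two ways of combining parts. A series subsystem is disabled when any of its parts is disabled. A parallel subsystem is disabled when all of its parts are. Nesting these operations gives the series/parallel systems. Their reliability can be computed in one pass from the components upward, and it is natural to hope that an optimal attack can be computed in a similar way.

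### 1.1 Research Problem and Objectives

Kardeş [10] introduced robust stochastic games to model adaptive adversaries when costs and probabilities are imprecise. Section 2.4 of that report observes that optimal strategies for general reliability systems are difficult to find. It also proposes the link between stochastic games and reliability analysis as a research topic.

One direction of this link is immediate. A sequential attack is a stochastic game whose state records the outcomes observed so far. The game has exponentially many states but a very special structure, since the components are independent and each occurs only once in the system.

Our objective is to decide whether this structure makes the game easier to solve. We show that it does not. Every problem solvable in polynomial space, including every game against nature in the sense of [13], can be written as an attack on a series/parallel system with identical components.

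Section 2 reviews earlier work and lists the contributions. Section 3 gives the model and the known results that we use. Section 4 proves the main theorem. Section 5 treats uncertain data, derives consequences for both sides, and gives a small example. Section 6 concludes.

## 2 Literature Survey

### 2.1 Game Theory and Reliability

Bier, Nagaraj and Abhichandani [3] study the defense of pure series and pure parallel systems. Azaiez and Bier [1] consider combined series/parallel systems, with a defender who maximizes the least expected cost of an attack. They relate the attacker's problem to least-cost diagnosis, and we use their attack model.

Tan, Chin and Ling [15] study a different model of attack graphs, which has sequential constraints. They prove weak NP-hardness when both an "any" and an "all" type of parallel composition are allowed.

### 2.2 Sequential Testing and And-Or Trees

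Pure series and pure parallel systems are solved by ranking components by a ratio of cost to probability [5]. Ben-Dov [2] applies such rankings to composite systems. Tarsi [16] solves balanced trees with identical components.

Boros and Ünlüyurt [4] prove that a recursive ranking is optimal at depth two, and at depth three for identical components. They also show that it fails in general.

The closest work to ours is by Greiner, Hayward, Jankowska and Molloy [9]. They show that depth-first strategies are optimal at depth two and can be far from optimal in deeper trees. They give an exact algorithm that is exponential in the number of gates adjacent to leaves, and they leave the complexity for independent components open. To our knowledge, NP-hardness was not known at any depth. Ünlüyurt [17, 18] surveys the area.

### 2.3 Stochastic Games and Complexity

Robust stochastic games are developed in [10, 11]. Papadimitriou [13] shows that games against nature characterize PSPACE. Shamir's theorem [14] gives such games a constant gap, a fact used for hardness of approximation by Condon et al. [6].

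Among related ordering problems, Fu, Li and Liu [7] prove NP-hardness for Pandora's box problem with nonobligatory inspection. Kawase, Makino and Seimi [12] prove hardness results for ordering compositions of piecewise linear functions.

### 2.4 Contributions

1. With exact data and unit costs, comparing the least expected attack cost with a threshold is PSPACE-complete at depth three. It is also PSPACE-complete at depth five when all probabilities equal 1/2. Both results hold with an additive gap of $N^{1-\epsilon}$ (Theorem 3). The second says that the average-case decision tree complexity of a read-once formula, under the uniform distribution, is PSPACE-hard to compute.

2. With general costs, the depth-two problem becomes NP-hard as soon as one probability lies in an interval, however short (Theorem 4).

3. No polynomial-time rule attacks all unit-cost systems within $N^{1-\epsilon}$ of the optimum unless PSPACE = BPP. Strategies of that quality do not always have polynomial-size circuits unless PSPACE = MA (Corollary 1).

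4. With general costs, deciding which of two components the defender should protect is PSPACE-hard (Corollary 2).

## 3 Methodology

### 3.1 Series/Parallel Systems

There are $N$ components. An attack on component $j$ costs $c_j>0$ and has outcome $X_j\in\{0,1\}$, where 1 means success. The outcomes are independent, with $\Pr(X_j=1)=p_j\in(0,1)$. All data are rational.

The system is disabled when $F(X)=1$. Here $F$ is a tree of OR gates (series subsystems) and AND gates (parallel subsystems) in which each component labels exactly one leaf. The *depth* is the largest number of gates on a path from the root to a leaf.

**Definition.** A *strategy* is a decision tree that attacks each component at most once and stops only when the observed outcomes determine $F(X)$. The least expected cost of a strategy is denoted by $V$.

A randomized strategy is a mixture of strategies, so its expected cost is also at least $V$. We use the classical ratio rule [5] in the following form.

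**Lemma 1.** *Let $F$ be a single OR gate. For an order of its components, let $S(j)$ be the probability that all components before $j$ fail. Then $V$ is the minimum of $\sum_j c_jS(j)$ over all orders. If $i$ immediately precedes $j$, exchanging them lowers this sum by*
$$S(i)\,p_ip_j\,(c_i/p_i-c_j/p_j).$$
*Hence the optimal orders are those of nondecreasing ratio $c_j/p_j$.*

**Proof.** A strategy must continue while all attacks fail, and it may stop at the first success. The exchange changes only the terms of $i$ and $j$, and it lowers their sum by $S(i)(p_jc_i-p_ic_j)$. □

### 3.2 Games Against Nature

Let $\varphi$ be a 3-CNF formula in ordered variables $z_1,z_2,\dots$, each marked as *chosen* or *random*. The variables are set in order. A player who sees the past sets the chosen variables, and fair coins set the random ones. Let $\mathrm{val}(\varphi)$ be the largest probability with which the player can satisfy $\varphi$.

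**Theorem 1** (Shamir [14]; see also [6]). *It is PSPACE-hard, under polynomial-time many-one reductions, to distinguish $\mathrm{val}(\varphi)=1$ from $\mathrm{val}(\varphi)\le 1/2$.*

This restates the fact that every language in PSPACE has a public-coin interactive proof with perfect completeness. The prover's bits are the chosen variables and the verifier's bits are the random ones. Further chosen variables at the end encode the verifier's final computation.

### 3.3 Formulation as a Robust Stochastic Game

A state $s\in\{0,1,*\}^N$ lists the observed outcomes, with $*$ for a component not yet attacked. It is terminal if it determines $F$. Let $s^{j0}$ and $s^{j1}$ be the two states that can follow an attack on $j$.

Suppose that $c_j$ and $p_j$ are only known to lie in closed intervals $\mathcal C_j\subset(0,\infty)$ and $\mathcal P_j\subset(0,1)$ with rational endpoints. The robust value $\omega_s$ is zero at terminal states, and otherwise
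$$\omega_s=\min_{j:\,s_j=*}\ \max_{c\in\mathcal C_j,\ p\in\mathcal P_j}\big\{c+p\,\omega_{s^{j1}}+(1-p)\,\omega_{s^{j0}}\big\}.\tag{1}$$
This is the robust value equation of [10] with one active player and no discounting. We write $\omega$ for the value at the initial state. With exact data, $\omega=V$.

**Proposition 1.** *Whether $\omega\le K$, for a given rational $K$, can be decided in polynomial space.*

**Proof.** The maximum in (1) is attained at endpoints. A state is terminal exactly when replacing all stars by 0 and replacing them all by 1 give the same value of $F$. Evaluate (1) depth first, so that the recursion has depth at most $N$.

Let $D$ be the product of all denominators in the data. By induction, the value of a state with $t$ stars is a multiple of $D^{-t}$. It is also at most the sum of the largest costs. All stored numbers therefore have polynomial length. □

## 4 Complexity of Optimal Attacks with Exact Data

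The proof builds subsystems of the form "a guard AND at least one of several targets". A guard is cheap to attack and almost always falls. The attacker can pay for it in advance, or he can postpone it and risk wasting his attacks on the targets.

This choice is remembered. When two targets of different subsystems are otherwise tied, he prefers to attack first the one whose guard has already fallen. Ties thus couple the choices made in different subsystems, and we use one tie for each edge of a graph.

We first turn $\varphi$ into a game on a graph. We then construct the system and estimate the cost of an arbitrary strategy to first order in the probability that a guard resists. Finally, we make the components identical.

### 4.1 A Labeling Game

We use the standard graph of a 3-CNF formula [8]:

- Each variable gives two adjacent vertices, $z_i$ and $\bar z_i$.
- Each clause gives a clique with one vertex for each of its literals.
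- Each clause vertex is joined to the variable vertex of the opposite literal.

Number the vertices $1,\dots,n$ in the order $z_1,\bar z_1,z_2,\bar z_2,\dots$, followed by the clause vertices. The variable pairs and the clauses partition the vertices into $\kappa$ cliques.

Let $R$ be the set of vertices $z_i$ of random variables, and let $\rho$ be uniform on $\{0,1\}^R$. Throughout this section, $\mathrm E$ denotes expectation over $\rho$.

**Definition.** A *rule* assigns labels $y(\rho)\in\{0,1\}^n$ to every $\rho$. It is *causal* if $y_v$ depends only on the $\rho_u$ with $u\le v$. The labels are *perfect* if $y_v=\rho_v$ for all $v\in R$ and the vertices labeled 1 form an independent set of size $\kappa$.

**Lemma 2.** *If $\mathrm{val}(\varphi)=1$, some causal rule is perfect for every $\rho$. If $\mathrm{val}(\varphi)\le1/2$, every causal rule is perfect with probability at most 1/2.*

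**Proof.** In the first case, play a winning strategy with the random variables given by $\rho$. Give label 1 to the true literal of each variable and to one true literal in each clause.

In the second case, a causal rule defines a strategy that sets each chosen $z_i$ to $y_{z_i}$. Perfect labels select exactly one vertex in each clique. The literal selected in a clause is true, because the opposite variable vertex is not selected. Thus $\varphi$ is satisfied whenever the labels are perfect. □

### 4.2 Construction of the System

Attach a new pendant vertex $v^*$ to each $v\in R$, and always give it the label $y_{v^*}=1-\rho_v$. The enlarged graph has $h=n+|R|$ vertices. Number its edges $e=1,\dots,m$. Put
$$k=2n+m+1,\qquad \lambda=\frac1{16k^3},\qquad \delta=\frac{\lambda^2}{8},\qquad \mu=\frac{\lambda^2}{16n},\qquad q=\frac{\mu}{32k^3}.$$
For $1\le v\le n$ and $1\le e\le m$, put
$$s_v=\frac{n}{n+v-1},\qquad t_e=\tfrac12(1-\lambda)^{2e-2},\qquad w_e=(2n+e+1)\lambda,\qquad J_e=\lambda t_ew_e .$$
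Let $J_v^*=J_{vv^*}$ if $v\in R$, and $J_v^*=0$ otherwise. Define $\alpha_v$ by
$$s_v\alpha_v=(1-\lambda)\sum_{e\ni v}t_ew_e+\mu+\tfrac12J_v^*.\tag{2}$$
The definitions give
$$\tfrac12\le s_v\le1,\qquad s_{v-1}-s_v\ge\frac1{4n}\ \ (v\ge2),\qquad \tfrac14\le t_e\le\tfrac12,\qquad \sum_e w_e\le\frac1{16k},\qquad J_e\ge\lambda^2.\tag{3}$$
In particular, $0<\alpha_v\le\sum_ew_e+2\mu\le1/(8k)$.

Table 1 lists the components. Anchors and edge targets are both called *targets*.

**Table 1: Components of the system**

| Component | One for each | Cost | Success probability |
|---|---|---|---|
| anchor $a_v$ | $v=1,\dots,n$ | $1-\frac1{n+v}-\alpha_v$ | $\frac1{n+v}$ |
| edge target $a_{e,u}$ | edge $e$ and endpoint $u$ | $(2n+e)\lambda$ | $\lambda$ |
| guard $b_u$ | vertex $u$ of the enlarged graph | $q$ | $1-q$ |
| coin $r_v$ | $v\in R$ | $q\delta$ | $1/2$ |

The outcome of $r_v$ is $\rho_v$. The system is
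$$F=\bigvee_uG_u,\qquad G_v=b_v\wedge\Big(a_v\vee\bigvee_{e\ni v}a_{e,v}\Big),\qquad G_{v^*}=(r_v\vee b_{v^*})\wedge a_{vv^*,\,v^*}.$$
It has depth three. Every cost is at most 1, every target costs at least $q$, and the costs sum to at most $k$.

The ratio of cost to probability lies in $[n+v-\frac98,\ n+v-1]$ for $a_v$, and it equals $2n+e$ for both targets of edge $e$. Distinct ratios thus differ by at least 1/2. An order of nondecreasing ratio takes $a_1,\dots,a_n$ and then the edges $1,\dots,m$.

In such an order, the probability that all earlier targets fail is $s_v$ at $a_v$. It is $t_e$ at the first target of edge $e$ and $(1-\lambda)t_e$ at the second. All targets fail with probability at least 1/4.

The first-order cost of a labeling will turn out to be
$$Q(y)=\sum_{v=1}^n s_v(1-\alpha_vy_v)+\sum_{e=uv}t_ew_e\big[(1-\lambda)(y_u+y_v)+\lambda y_uy_v\big]+\delta\sum_{v\in R}s_v,\tag{4}$$
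where the middle sum runs over all $m$ edges. By (3), $Q(y)\le n+1$. Let $\mathrm{err}(y)$ be the number of $v\in R$ with $y_v\ne\rho_v$.

**Lemma 3.** *We have $Q(y)=Q_0(\rho)+L(y)$, where $Q_0$ is an affine function computable in polynomial time and*

(a) *$L(y)=0$ if the labels are perfect, and $L(y)\ge\mu$ otherwise;*

(b) *$L(y)\ge\frac12\lambda^2\,\mathrm{err}(y)$.*

**Proof.** With the first sum running over the edges of the original graph, define
$$L(y)=\sum_{e=uv}J_ey_uy_v+\tfrac12\sum_{v\in R}J_v^*\,\mathbf 1[y_v\ne\rho_v]+\mu\Big(\kappa-\sum_{v=1}^ny_v\Big).$$
Note that $\mathbf 1[y_v\ne\rho_v]=2y_vy_{v^*}-y_v+\rho_v$. Hence $Q$ and $L$ have the same quadratic terms. By (2), they also have the same linear terms in $y_1,\dots,y_n$. Their difference is therefore affine in $\rho$.

Let $d$ be the number of original edges with both labels equal to 1. A clique with $j$ vertices labeled 1 contains at least $j-1$ such edges, so $\sum_vy_v-\kappa\le d$. By (3),
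$$L(y)\ge(\lambda^2-\mu)\,d+\tfrac12\lambda^2\,\mathrm{err}(y).$$
This proves (b), and it gives $L(y)\ge\mu$ unless $d=\mathrm{err}(y)=0$. In that remaining case $L(y)=\mu(\kappa-\sum_vy_v)$, and (a) follows. □

### 4.3 The Cost of a Strategy

Fix a strategy and a coin vector $\rho$.

**Definition.** The *main line* is the sequence of components attacked when the coins equal $\rho$, all guards equal 1, and all targets equal 0. For a component $j$ on the main line, $S(j)$ is the product of $1-p_a$ over the targets $a$ that precede $j$. For any other component, $S(j)=0$.

The main line contains every target, since changing any one target to 1 would change $F$.

**Definition.** A target of $G_v$ is *exposed* if $b_v$ does not precede it on the main line. The target of $G_{v^*}$ is *exposed* if $b_{v^*}$ does not precede it and $\rho_v=0$.

Define the following functions of $\rho$:
$$Z=\sum_{\text{targets }a}c_aS(a),\qquad \Psi=\sum_uS(b_u)+\delta\sum_{v\in R}S(r_v)+\sum_{a\text{ exposed}}(c_a+p_a)S(a).$$

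Let $V_0$ be the least expected cost for the OR of all targets. By Lemma 1, $Z\ge V_0$. Put $V_u(\rho)=V_0$ if $u=v^*$ and $\rho_v=1$. Otherwise, let $V_u(\rho)$ be the least expected cost for the OR of the targets outside $G_u$. The number
$$B=(1-hq)V_0+q\sum_u\mathrm E\,V_u(\rho)$$
does not depend on the strategy, and Lemma 1 computes it in polynomial time.

**Lemma 4.** *Every strategy has expected cost at least*
$$B+\mathrm E\big[\tfrac12(Z-V_0)+q\Psi\big]-2k^3q^2 .$$

**Proof.** Let $C_0(\rho)$ be the expected cost given $\rho$ and given that all guards equal 1. Let $C_u(\rho)$ be the expected cost given $\rho$ and given that $b_u$ is the only guard equal to 0.

Consider the distribution of the guards that gives weight $1-hq$ to the first case and weight $q$ to each of the other $h$ cases. It exceeds the true distribution only on those $h$ cases, each by $q-q(1-q)^{h-1}\le hq^2$. The total variation distance is therefore at most $h^2q^2$. Since total costs lie in $[0,k]$,
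$$\Big|\,\text{expected cost}-\mathrm E\Big[(1-hq)C_0+q\sum_uC_u\Big]\Big|\le k^3q^2.\tag{5}$$

Suppose that all guards equal 1. Play follows the main line up to the first successful target, and this part has expected cost $\sum_jc_jS(j)$. If that target is an exposed target of $G_u$, then another guard or target must be attacked afterwards. Indeed, the actual value of $F$ is 1, but setting $b_u$ and all other targets to 0 gives $F=0$ and agrees with the past and with all coins. The further attack costs at least $q$. Thus
$$C_0\ge Z+q\Psi_0,\qquad\text{where}\quad \Psi_0=\sum_uS(b_u)+\delta\sum_{v\in R}S(r_v)+\sum_{a\text{ exposed}}p_aS(a).\tag{6}$$

Now suppose that $b_u$ is the only guard equal to 0. We claim that
$$C_u\ge V_u(\rho)+\sum_{a\text{ exposed in }G_u}c_aS(a).\tag{7}$$
If $u=v^*$ and $\rho_v=1$, then $F$ is the OR of all targets and the sum is empty, so (7) holds.

Otherwise, $F$ is the OR of the targets outside $G_u$. For any fixed outcomes of the other components, the strategy evaluates this OR. It therefore spends at least $V_u(\rho)$ on those targets in expectation. Moreover, play follows the main line until $b_u$ is attacked or a target succeeds. Each exposed target $a$ of $G_u$ is thus attacked with probability at least $S(a)$. This proves (7).

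Substitute (6) and (7) in (5). The lemma follows from $Z\ge V_0$, $hq\le1/2$ and $\Psi_0\le h+2\le k$. □

The next lemma shows that the attacker can carry out any causal rule.

**Lemma 5.** *For every causal rule $y$, some strategy has expected cost at most $B+q\,\mathrm E\,Q(y)+2k^3q^2$.*

**Proof.** The strategy works through a list. For $v=1,\dots,n$, it attacks $r_v$ if $v\in R$, then $b_v$ if $y_v=0$, and then $a_v$. Causality makes this possible. Next it attacks the two targets of each edge $e=1,\dots,m$, starting at an endpoint labeled 0 if there is one.

If a target of a vertex labeled 0 succeeds, the system is disabled. If a target of a vertex $u$ labeled 1 succeeds, the strategy attacks $b_u$, and a success disables the system.

The first time an attack on a guard $b_u$ fails, $G_u=0$ is known and the list is abandoned. The strategy then attacks the remaining targets outside $G_u$ in order of nondecreasing ratio, until one succeeds or none remains. After a success it attacks all remaining guards and coins. If $F$ is still undetermined, it attacks everything else.

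The main line of this strategy is the list. Its exposed targets are those of the vertices labeled 1. Since $c_a+p_a$ equals $1-\alpha_v$ for $a_v$ and $w_e$ for a target of edge $e$, we have $Z=V_0$ and $\Psi=Q(y)$.

Equality holds in (6). When $b_u$ is the only guard equal to 0, the expected amount spent on targets is exactly the right side of (7), and guards and coins cost at most $kq$ in total. The bound now follows from (5). □

We next read labels off an arbitrary strategy. Put $y_v=0$ if $b_v$ precedes $a_v$ on the main line, and $y_v=1$ otherwise. These labels need not be causal.

**Definition.** A coin $r_v$ is *late* if it does not precede $a_v$ on the main line. It is *early* if it precedes some $a_u$ with $u<v$. The main line is *regular* if its targets are in order of nondecreasing ratio and no coin is early.

**Lemma 6.** *Let $\ell$ be the number of late coins. For every strategy and every $\rho$,*
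$$\frac{Z-V_0}{2q}+\Psi\ \ge\ Q(y)-\delta\ell+\frac\mu2\,\mathbf 1[\text{the main line is not regular}].$$

**Proof.** Suppose first that the targets are not in order of nondecreasing ratio. Then two consecutive targets are out of order, and Lemma 1 gives $Z-V_0\ge\frac14\cdot\lambda^2\cdot\frac12$. The left side is at least $\lambda^2/(16q)\ge k$, while the right side is at most $n+2\le k$.

Now suppose that the targets are in order. Let $u$ be a vertex labeled 1. Any target of $G_u$ that is not exposed is an edge target that follows $b_u$. Such a target $a$ has $S(a)\le S(b_u)$, and $\sum_ew_e\le1$. Hence
$$S(b_u)+\sum_{a\text{ exposed in }G_u}(c_a+p_a)S(a)\ \ge\sum_{\text{targets }a\text{ of }G_u}(c_a+p_a)S(a).$$
An original vertex $v$ labeled 0 has $S(b_v)\ge s_v$.

Sum these bounds. Each original vertex contributes at least $s_v(1-\alpha_vy_v)$ through its guard or its anchor. An edge $e$ contributes at least $(1-\lambda)t_ew_e$ if exactly one endpoint is labeled 1, and $(2-\lambda)t_ew_e$ if both are. Comparison with (4) gives
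$$\Psi\ge Q(y)+\delta\sum_{v\in R}\big(S(r_v)-s_v\big).$$
A term of the last sum is at least $-1$ for a late coin and is nonnegative otherwise. For an early coin it is at least $s_{v-1}-s_v\ge1/(4n)$. Since $\delta/(4n)=\mu/2$, the lemma follows. □

**Theorem 2.** *From $\varphi$ one can compute in polynomial time a system of depth three and positive rationals $K_0$ and $\theta$ with the following properties. The number $1/\theta$ is polynomially bounded in the size of $\varphi$. All costs lie in $[\theta,1]$ and all probabilities lie in $[\theta,1-\theta]$. Moreover,*
$$\mathrm{val}(\varphi)=1\ \Rightarrow\ V\le K_0,\qquad\qquad \mathrm{val}(\varphi)\le\tfrac12\ \Rightarrow\ V\ge K_0+\theta .$$

**Proof.** Take the system above, with
$$K_0=B+q\,\mathrm E\,Q_0+\frac{q\mu}{16},\qquad \theta=\frac{q\mu}{8}.$$
The bounds on the data follow from Table 1. Note that $2k^3q^2=q\mu/16$. If $\mathrm{val}(\varphi)=1$, then Lemmas 2, 3 and 5 give $V\le K_0$.

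Suppose that $\mathrm{val}(\varphi)\le1/2$, and fix a strategy with its labels $y$.

*Late coins.* If $r_v$ is late, changing $\rho_v$ leaves the main line unchanged up to and including $a_v$. The coin therefore stays late, and $y_v$ does not change. Exactly one of these two coin vectors has $y_v\ne\rho_v$. Hence $\mathrm E\,\ell\le2\,\mathrm E\,\mathrm{err}(y)$, and Lemma 3(b) gives
$$\delta\,\mathrm E\,\ell\le\tfrac14\lambda^2\,\mathrm E\,\mathrm{err}(y)\le\tfrac12\,\mathrm E\,L(y).\tag{8}$$

*Early coins.* Define a causal rule $\hat y$ as follows. To find $\hat y_v$, run the main line until $a_v$ is attacked. If a coin $r_u$ with $u>v$ is requested first, stop and put $\hat y_v=0$. Otherwise put $\hat y_v=y_v$. When the main line is regular, $\hat y=y$. Lemma 2 therefore gives
$$\Pr(y\text{ is perfect and the main line is regular})\le\tfrac12.\tag{9}$$

By Lemma 6, inequality (8), Lemma 3(a) and inequality (9),
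$$\mathrm E\Big[\frac{Z-V_0}{2q}+\Psi\Big]\ \ge\ \mathrm E\,Q_0+\frac\mu2\Pr(\text{not perfect})+\frac\mu2\Pr(\text{not regular})\ \ge\ \mathrm E\,Q_0+\frac\mu4 .$$
By Lemma 4, the strategy costs at least $B+q\,\mathrm E\,Q_0+q\mu/4-q\mu/16=K_0+\theta$. □

### 4.4 Identical Components

Since $1/\theta$ is only polynomially large, we can afford to build each component from simpler ones. The next lemma shows that the attacker gains nothing from attacking such a block in part. It is a consequence of the results on sibling tests in [9], and we include a direct proof.

**Lemma 7.** *Replace a component with data $(c,p)$ by the OR of $d$ components with data $(c',p')$, where $p=1-(1-p')^d$ and $c/p=c'/p'$. Then $V$ is unchanged. The same holds for the AND of $d$ such components when $p=(p')^d$ and $c/(1-p)=c'/(1-p')$.*

**Proof.** The second statement follows from the first by exchanging 0 and 1. Let $j$ be the replaced component. An attack on $j$ can be imitated by attacking the copies until one succeeds, at expected cost $c'p/p'=c$. So the replacement does not increase $V$.

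Conversely, take a strategy for the new system. The copies are exchangeable, and they are irrelevant once one has succeeded. We may therefore assume that they are attacked in a fixed order and never after a success.

Draw an independent index $I$ with $\Pr(I=i)=(1-p')^{i-1}p'/p$ for $1\le i\le d$. Simulate the strategy in the old system. When it asks for copy $I$, attack $j$ and report $X_j$. When it asks for another copy, report 0.

For each value of $I$ this is a valid strategy, since the simulated OR equals $X_j$. The position of the first successful copy has the correct distribution, so the simulated run does too.

Let $\pi$ be the probability that the run finds a successful copy. Whether a component is attacked is independent of its own outcome. The expected amount spent on $j$ is thus $(c/p)\pi$, and the expected amount spent on the copies is $(c'/p')\pi$. These are equal. □

**Theorem 3 (Complexity of Optimal Attacks).** *Deciding whether $V\le K$ is PSPACE-complete for each of the following classes of series/parallel systems with exact data and unit costs:*

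(a) *systems of depth at most three;*

(b) *systems of depth at most five in which every success probability is 1/2.*

*In each class, for every fixed $\epsilon\in(0,1)$, it is PSPACE-hard to distinguish $V\le K$ from $V\ge K+N^{1-\epsilon}$.*

**Proof.** Membership in PSPACE is Proposition 1. For hardness, start from Theorems 1 and 2, and let $N_0$ be the number of components in Theorem 2. Let $H=2^i-1\ge40N_0^2/\theta^2$, with $i$ to be fixed below. We replace each component $(c,p)$ by a block equivalent to a component with data close to $(H^2c,p)$.

We describe the block for a child of an OR gate. For a child of an AND gate, exchange 0 with 1 and OR with AND.

*Cells.* Put $M=H^2c/p$, so that $\theta H^2\le M\le H^2/\theta$. We first build a *cell*, equivalent to one component with probability $p'$ and ratio $M'$, such that
$$0\le M'-M\le M/H+2,\qquad Mp'\le2H.\tag{10}$$

For (a), the cell is one unit-cost component with $p'=1/\lceil M\rceil$.

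For (b), start with the OR of $i$ unit-cost components of probability 1/2. By Lemma 7, it is equivalent to a component with probability $H/(H+1)$ and cost $2H/(H+1)$. The AND of $d$ of these is equivalent to a component with probability $p'=(1+1/H)^{-d}$ and cost $2H(1-p')$. Its ratio is
$$M_d=2H\big((1+1/H)^d-1\big).$$
Here $M_0=0$ and $M_d-M_{d-1}=M_{d-1}/H+2$. The least $d$ with $M_d\ge M$ therefore satisfies (10). For this $d$ we have $d=O(H\log H)$ and $1/p'=1+M_d/(2H)=O(H/\theta)$.

*Blocks.* In both cases, the block is the OR of the least number of cells that gives a success probability $\hat p\ge p$. Since $(1-p')^j\le1/(1+jp')$, at most $\lceil1/(\theta p')\rceil$ cells are needed. By Lemma 7, the block is equivalent to a component with cost $\hat c=M'\hat p$. By (10),
$$0\le\hat p-p\le p'\le\frac{2}{\theta H},\qquad 0\le\hat c-H^2c=(M'-M)\hat p+M(\hat p-p)\le\frac{5H}{\theta}.$$
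The top gate of a block merges with its parent. The depth is therefore at most three in (a) and at most five in (b).

*The gap.* After division of the costs by $H^2$, each cost and probability has moved by at most $\xi=5/(\theta H)$. For any fixed strategy, the change of costs alters the expected cost by at most $N_0\xi$. The change of probabilities alters it by at most $N_0^2\xi$, because the original costs sum to at most $N_0$. The total is at most $2N_0^2\xi\le\theta/4$.

The value of the new system is thus at most $H^2(K_0+\theta/4)$ if $\mathrm{val}(\varphi)=1$, and at least $H^2(K_0+3\theta/4)$ if $\mathrm{val}(\varphi)\le1/2$.

The new system has $N=O(N_0\theta^{-2}H^2\log^2H)$ components. Take $H$ of the order of a sufficiently large power of $N_0/\theta$, depending only on $\epsilon$. Then the gap $H^2\theta/2$ exceeds $N^{1-\epsilon}$, and the construction takes polynomial time. □

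## 5 Calculation of Attack and Defense Strategies

### 5.1 Uncertain Data

By Proposition 1 and Theorem 3, the robust problem is PSPACE-complete from depth three on. At depth one it is easy. For an OR gate, the maximum in (1) always takes the largest cost and the smallest probability, so Lemma 1 applies. An AND gate is symmetric.

At depth two, the problem with exact data is solvable in polynomial time [4, 9]. One interval changes this. As in the ordering problems of [12], the difficulty comes from a function with two linear pieces.

**Theorem 4.** *Fix a rational $\eta\in(0,1/2)$. Deciding whether $\omega\le K$ is NP-hard for systems of depth two with general rational costs, even when all data are exact except for one probability, which lies in $[\frac12-\eta,\frac12+\eta]$.*

**Proof.** We reduce from Subset Product, which is NP-complete [8]. Given integers $m_1,\dots,m_n\ge2$ and $T\ge2$, it asks whether some subset of the $m_j$ has product $T$. Put $\tau=1/T$ and $\Pi=\prod_j1/m_j$, and let
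$$F=(x\wedge z)\vee a_1\vee\dots\vee a_n .$$
The data are as follows:

- Component $a_j$ has cost and probability both equal to $1-1/m_j$.
- Component $z$ has cost $(1-\tau)/2$ and probability 1/2.
- Component $x$ has cost $\tau/4$ and the uncertain probability.

Until $x$ or $z$ is attacked, play continues only after failures. Let $A$ be the set of indices of the $a_j$ that remain at the first such attack, and put $\beta=\prod_{j\in A}1/m_j$. This point is reached with probability $\Pi/\beta$, and the earlier attacks have expected cost $1-\Pi/\beta$.

The OR of the remaining $a_j$ alone has value $1-\beta$. Write the robust cost from this point on as $1-\beta+\Delta$. The total cost is then
$$1-\Pi+\Pi\Delta/\beta ,$$
and $\omega$ is its minimum over $A$ and over the choice between $x$ and $z$.

Suppose that $x$ is attacked first. After a success, $z$ has the smallest ratio, so the remaining cost is $(1-\tau)/2+(1-\beta)/2$. Hence
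$$\Delta=\frac\tau4+\max_{|p-1/2|\le\eta}p\,\frac{\beta-\tau}{2}=\frac\beta4+\frac\eta2\,|\beta-\tau| .$$

Suppose that $z$ is attacked first. We obtain a lower bound by fixing the uncertain probability at 1/2. After a success, $x$ has the smallest ratio, so
$$\Delta\ge\frac{1-\tau}2+\frac12\Big(\frac\tau4-\frac{1-\beta}2\Big)=\frac\beta4+\frac14-\frac{3\tau}8>\frac\beta4 .$$

Therefore $\omega\le1-\frac34\Pi$ if and only if $\beta=\tau$ for some $A$. □

Table 2 summarizes the complexity of comparing the value with a threshold.

**Table 2: Complexity by depth, with general costs**

| Depth | Exact data | Interval data |
|---|---|---|
| 1 | polynomial [5] | polynomial |
| 2 | polynomial [4, 9] | NP-hard (Theorem 4) |
| 3 or more | PSPACE-complete (Theorem 3) | PSPACE-complete (Theorem 3, Proposition 1) |

### 5.2 Consequences for the Attacker and the Defender

Hardness of an exact value does not by itself exclude a simple optimal strategy. The gap in Theorem 3 does exclude one, under standard assumptions. Below, BPP is bounded-error probabilistic polynomial time, and MA is the class of problems with short certificates that can be checked in that way.

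**Corollary 1.** *Fix $\epsilon\in(0,1)$ and either class of Theorem 3. Call a strategy good if its expected cost is at most $V+N^{1-\epsilon}$.*

(a) *Suppose that a polynomial-time algorithm, possibly randomized, computes the next attack of a good strategy from the system and the current state. Then PSPACE = BPP.*

(b) *Suppose that every system in the class has a good strategy whose next attack is computed from the state by a circuit of size polynomial in the description of the system. Then PSPACE = MA.*

**Proof.** Apply Theorem 3 with $\epsilon/2$. For large $N$, a good strategy costs at most $K+N^{1-\epsilon}$ in one case, and every strategy costs at least $K+3N^{1-\epsilon}$ in the other. Systems with bounded $N$ are solved directly.

A run costs between 0 and $N$. By Hoeffding's inequality, polynomially many simulated runs distinguish the two cases with high probability. This proves (a).

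For (b), use the circuit as the certificate. The verifier simulates it until $F$ is determined, replacing any illegal move by an attack on the first unattacked component. Every circuit thus defines a valid strategy, and the same test applies. □

**Corollary 2.** *Suppose that a defender can protect one of two given components, which lowers its success probability to a given value. Deciding which choice gives the larger least expected attack cost is PSPACE-hard, for systems of depth at most five with exact data and general costs.*

**Proof.** Take $F$ from Theorem 2 and form $(x\wedge F)\vee(x'\wedge z)$. Give $z$ probability 1/2 and cost $K_0+\theta/2$. Give $x$ and $x'$ cost $\xi$ and probability $1-\xi$, which protection lowers to $\xi$. Let $C$ be the total cost of $z$ and the components of $F$, and choose $\xi>0$ with $2\xi(1+C)<\theta/4$.

If $x'$ is protected, then $(x,x')=(1,0)$ with probability at least $1-2\xi$, and on this event the system reduces to $F$. Conditioning on the event gives a lower bound on the value. Attacking $x$ and $x'$ first gives an upper bound. Both bounds are within $2\xi(1+C)$ of the value of $F$.

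In the same way, protecting $x$ gives a value within $2\xi(1+C)$ of $K_0+\theta/2$. The better choice therefore distinguishes the two cases of Theorem 2. □

### 5.3 A Small Numerical Example

We illustrate the coupling with two vertices, one edge and no coins:
$$F=\big(b_1\wedge(a_1\vee a_{1,1})\big)\vee\big(b_2\wedge(a_2\vee a_{1,2})\big).$$
For readability we take $\lambda=0.05$ and $\mu=0.0025$, which are larger than the values in the proof. Then $s_1=1$, $s_2=2/3$ and $t_1w_1=0.15$. Equation (2) gives $\alpha_1=0.145$ and $\alpha_2=0.2175$. Table 3 evaluates (4).

**Table 3: First-order cost of the four plans**

| Guards attacked in advance | $(y_1,y_2)$ | $Q(y)-5/3$ |
|---|---|---|
| both | (0, 0) | 0 |
| $b_2$ only | (1, 0) | −0.0025 |
| $b_1$ only | (0, 1) | −0.0025 |
| neither | (1, 1) | +0.0025 |

Postponing either guard pays, but postponing both does not. The best decision in the second subsystem thus depends on the decision made in the first, although the two share no component.

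## 6 Conclusions

Series/parallel structure makes reliability easy to compute, but it does not make adaptive attacks easy to plan. From depth three on, the attacker's problem is as hard as any problem solvable in polynomial space, even with unit costs. At depth five the components can be identical. With general costs, interval uncertainty makes the problem NP-hard already at depth two. Unless the corresponding complexity classes collapse, an efficient defense model for all such systems must settle for an approximate attacker.

Three questions remain open. Our gap is a vanishing fraction of the value, so it does not exclude a constant-factor approximation. The complexity for identical components at depth four is not settled here. Finally, the robust problem at depth two is NP-hard and lies in PSPACE, and its exact complexity remains to be determined.

## References

[1] Azaiez, M. N., Bier, V. M. (2007). "Optimal resource allocation for security in reliability systems," *European Journal of Operational Research*, Vol. 181, pp. 773–786.

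[2] Ben-Dov, Y. (1981). "Optimal testing procedures for special structures of coherent systems," *Management Science*, Vol. 27, pp. 1410–1420.

[3] Bier, V. M., Nagaraj, A., Abhichandani, V. (2005). "Protection of simple series and parallel systems with components of different values," *Reliability Engineering and System Safety*, Vol. 87, pp. 315–323.

[4] Boros, E., Ünlüyurt, T. (2000). "Sequential testing of series-parallel systems of small depth," in *Computing Tools for Modeling, Optimization and Simulation*, Kluwer.

[5] Butterworth, R. (1972). "Some reliability fault-testing models," *Operations Research*, Vol. 20, pp. 335–343.

[6] Condon, A., Feigenbaum, J., Lund, C., Shor, P. (1997). "Random debaters and the hardness of approximating stochastic functions," *SIAM Journal on Computing*, Vol. 26, pp. 369–400.

[7] Fu, H., Li, J., Liu, D. (2023). "Pandora box problem with nonobligatory inspection: hardness and approximation scheme," in *Proceedings of the 55th ACM Symposium on Theory of Computing*.

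[8] Garey, M. R., Johnson, D. S. (1979). *Computers and Intractability*, Freeman.

[9] Greiner, R., Hayward, R., Jankowska, M., Molloy, M. (2006). "Finding optimal satisficing strategies for and-or trees," *Artificial Intelligence*, Vol. 170, pp. 19–58.

[10] Kardeş, E. (2005). "Robust stochastic games and applications to counter-terrorism strategies," CREATE Report 05-033, University of Southern California.

[11] Kardeş, E., Ordóñez, F., Hall, R. W. (2011). "Discounted robust stochastic games and an application to queueing control," *Operations Research*, Vol. 59, pp. 365–382.

[12] Kawase, Y., Makino, K., Seimi, K. (2018). "Optimal composition ordering problems for piecewise linear functions," *Algorithmica*, Vol. 80.

[13] Papadimitriou, C. H. (1985). "Games against nature," *Journal of Computer and System Sciences*, Vol. 31, pp. 288–301.

[14] Shamir, A. (1992). "IP = PSPACE," *Journal of the ACM*, Vol. 39, pp. 869–877.

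[15] Tan, R. K. M., Chin, H. H., Ling, C. K. (2026). "Security games on series-parallel attack graphs with adaptive attackers," arXiv:2608.21259.

[16] Tarsi, M. (1983). "Optimal search on some game trees," *Journal of the ACM*, Vol. 30, pp. 389–396.

[17] Ünlüyurt, T. (2004). "Sequential testing of complex systems: a review," *Discrete Applied Mathematics*, Vol. 142, pp. 189–205.

[18] Ünlüyurt, T. (2025). "Sequential testing problem: a follow-up review," arXiv:2511.15742.
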